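# Exact Quorum Collectives at the Cost of a Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial collective lets distributed training proceed once $Q$ of $P$ processes have arrived. For $Q=1$ and $Q=P$, a tree detects this moment with a constant number of messages per process. For a majority, earlier methods give up exactness or place a growing load on some process. We show that every quorum is asymptotically as cheap as a barrier. For every $Q$, a deterministic asynchronous protocol activates all processes within $O(\log P)$ message delays of the $Q$-th arrival, and never before it. Each process sends and receives $O(1)$ messages of $O(1)$ bits. We also determine the optimal load in two more general settings. It is $\Theta(f+1)$ when $f$ processes may crash. It is $\Theta(\min\{m,\log W\})$ when the collective waits for $W$ gradients and each process supplies at most $m$, for $P/2\le W\le Pm/2$.

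## 1 Motivation

Data-parallel training loses time whenever processes wait for the slowest one. Many remedies therefore wait for a *quorum*, which is a prescribed number of processes [8, 11] or of gradients [11, 28]. A parameter server detects a quorum by counting. Large systems replace the server with collective operations, and then no process knows the count.

Li, Ben-Nun, Di Girolamo, Alistarh, and Hoefler [20] meet this difficulty in eager-SGD. Their analysis assumes that every round includes at least $Q$ contributions. Their majority collective, however, waits for one randomly chosen initiator. If arrivals are well separated, its quorum is uniform on $\{1,\dots,P\}$, so the only guaranteed value is $Q=1$. They propose a spectrum of collectives between solo, majority, and full as future work.

The middle of this spectrum appears to be harder than its ends. After $Q-1$ arrivals, every remaining process must be able to set off the collective. The adversary chooses the arrival order, and can exhaust the message budgets around any process before it arrives. Both standard solutions provably need a growing load. Comparator networks for the median have $\Omega(P\log P)$ comparators [2], and every distributed counter has a bottleneck process [29].

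| Activation rule for a majority | Exact | Messages at the busiest process |
|---|---|---|
| Random initiator [20], with tree broadcast | no | $O(1)$ |
| Central counter | yes | $\Theta(P)$ |
| Any distributed counter [29] | yes | $\Omega(\log P/\log\log P)$ |
| Sorting network [1] | yes | $\Theta(\log P)$ |
| **This paper** | **yes** | $O(1)$ |

We avoid both obstacles. Our protocol never ranks all the arrivals, and it lets a process act on the *order* in which two messages reach it.

Our main contributions are:

- An exact quorum collective with constant load and logarithmic latency, for every quorum size. Its latency is optimal for constant load (Theorem 1).
- The optimal load when processes may crash (Corollary 1).
- The optimal deterministic load for quorums of gradients, a problem known as distributed trigger counting (Theorem 2).

These results are asymptotic. The constants in Theorem 1 are far too large for direct use, and we report no experiments.

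## 2 Quorums in Distributed Training

### 2.1 System Model

There are $P$ processes, connected by reliable asynchronous channels that need not preserve order. A process takes an atomic step when it receives a message or a *trigger* from the application. As in [20], it handles messages even while the application is computing. No messages are in flight initially.

Each process receives at most $m$ triggers, at arbitrary times. A *detector* for threshold $W$ is a deterministic protocol with two properties.

- **(Safety)** No process is activated before $W$ triggers have occurred.
- **(Liveness)** Once $W$ triggers have occurred, every process is eventually activated.

Its *load* is the largest number of messages that one process sends and receives in any execution. Its *latency* is the longest time from the $W$-th trigger to the last activation, when each message takes at most one time unit. For $m=1$ we call triggers *arrivals* and write $Q$ for $W$. Logarithms are binary.

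### 2.2 Signal Networks

A *signal network* consists of cells joined by directed wires, possibly with cycles. The number of wires at a cell is bounded by an absolute constant. Each wire carries at most one contentless signal, which is delivered within one time unit. On receiving a signal, a cell may signal some outgoing wires, as a function of its ordered history. The *size* is the number of cells.

This extends the consumable AND/OR schedules of [20] by allowing a cell to see which of two signals came first. A network of size $O(P)$, spread evenly over the processes, has load $O(1)$.

We write $X(t)$ and $Y(t)$ for the numbers of inputs and outputs signalled by time $t$. We write $\bar X(t)$ and $\bar Y(t)$ for the numbers still silent. We sometimes pad with wires that are never signalled or are signalled in advance. In the second case, we run the network to quiescence offline and use the result as its initial state.

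### 2.3 Building Blocks

We use the following published results.

**(Sorters)** There are sorting networks on $n$ wires with size $O(n\log n)$ and depth $O(\log n)$ [1].

We implement a comparator as a cell that sends its first signal to its upper output and its second to its lower output. Output $j$ of a sorter is then signalled only after $j$ inputs are, and within $O(\log n)$ time of that event. Each input signal leaves on its own output within $O(\log n)$ time. An acknowledgement can be sent back along its path. This use of sorters follows renaming networks [3].

**(Near-sorters)** For each $\varepsilon>0$ and each power of two $n$, there is a comparator network of depth $O_\varepsilon(1)$ whose output on any binary input differs from the sorted string in at most $\varepsilon n$ places. This is the binary form of the $\varepsilon$-nearsort of [1]. We sort ones first.

**(Boolean counting)** A Boolean circuit with negations, of size $O(n)$ and depth $O(\log n)$, computes all $n$ predicates "at least $j$ inputs equal one" [23]. Its fan-out can be made bounded at a constant-factor cost in size and depth [17].

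**(Projections)** If a subset of a three-dimensional grid meets at most $r$ lines in each axis direction, it has at most $r^{3/2}$ points [21].

**(Expanders)** For every $d\ge3$ and $N$, there is a $d$-regular bipartite multigraph with $N$ vertices per side whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$ [22].

From now on, put
$$d_0=2^{60},\qquad \delta=1/d_0 .$$
The degree $d\ge d_0$ is always a power of $2^{30}$, and $n\ge d^2$ is a power of two. Let $G(n,d)$ be the expander with $N=n/d$. It has $n$ edges.

Call a vertex set *small* if it has at most $\mu=n/d^{3/2}$ elements. Let $e(S,T)$ be the sum, over $v\in S$, of the number of edges from $v$ into $T$. For small $S$ and $T$, the expander mixing lemma gives
$$e(S,T)\le 2\sqrt{d|S||T|}+\frac{d|S||T|}{N}\le 3\sqrt{d|S||T|}. \tag{1}$$
If, in addition, every vertex of $S$ has at least $c$ edges into $T$, then
$$|S|\le \frac{9d}{c^2}\,|T|. \tag{2}$$

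## 3 Concentration Operations

We need two operations that reduce the number of wires. One preserves the number of silent wires when few are silent. The other preserves the number of signals when there are few signals. Both place their inputs on the edges of an expander and their outputs at its vertices.

### 3.1 Concentrating Absences

**Lemma 1.** For $n\ge d_0^2$, there is a network of size $O(n)$ with $n$ inputs and $n/4$ outputs that satisfies the following.

- **(Safety)** At all times, $\bar Y(t)\ge\min\{\bar X(t),\delta n\}$.
- **(Progress)** If $\bar X(t)\le\delta n$, then $\bar Y(t+2j+2)\le \bar X(t)+n2^{-j}$ for every integer $j\ge1$.

*Proof.* Use $G(n,d)$ with $d=d_0$, and give each vertex $c=d/8$ outputs. Every edge and every vertex is one cell. The rules are:

1. An edge that receives its input signal *releases* both endpoints.
2. A vertex that has received $d-c$ releases sends an *offer* to all its edges. It signals one output for each further release.
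3. An edge whose first offer comes from $u$ releases the endpoint other than $u$. It ignores a second offer.

No release is sent twice. Call a vertex *blocked* until it makes its offers. A blocked vertex has $c$ silent outputs. An unblocked vertex has one silent output for each release that it has not received.

For safety, let $S$ be the current set of blocked vertices. If $S$ is not small, then $\bar Y\ge c\mu\ge\delta n$.

Suppose that $S$ is small. Consider a silent edge with an endpoint outside $S$. If it has received no offer, it has released neither endpoint. Otherwise, it has not released the sender of its first offer, which is unblocked. In both cases it accounts for a silent output outside $S$. By (1), at most $c|S|$ edges lie inside $S$, and $S$ has $c|S|$ silent outputs. Hence $\bar Y\ge\bar X$.

For progress, let $S_i$ be the blocked set at time $t+2i$. Each vertex of $S_1$ has more than $c$ edges that were silent at time $t$. Thus $|S_1|\le2\delta n/c\le\mu$, and all the $S_i$ with $i\ge1$ are small.

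Let $v\in S_{i+1}$, and consider an edge $uv$ with $u\notin S_i$. This edge receives its first offer, from $u$, by time $t+2i+1$. Its release reaches $v$ by time $t+2i+2$. Since $v$ is still blocked, it has more than $c$ edges into $S_i$. By (2), $|S_{i+1}|\le|S_i|/2$.

At time $t+2j+2$, an edge signalled by time $t$ has no outstanding release. Any other edge has at most one, unless it lies inside $S_j$. Therefore
$$\bar Y(t+2j+2)\le\bar X(t)+d|S_j|\le \bar X(t)+d\mu2^{1-j}\le\bar X(t)+n2^{-j}.\qquad\square$$

### 3.2 Admission and Sweep

Arrivals are harder to concentrate. An edge must keep access to a free output even if its surroundings fill up before its signal comes. We let a busy vertex raise an alarm, which makes its edges reserve space at their other endpoints.

We will need this for degrees that grow with $n$, so a vertex can no longer be a single cell. The next lemma implements it with linear size.

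**Lemma 2.** Let $r=d^{3/5}$. There are two networks of size $O(d)$, each with $d$ ports, that behave as follows.

- **(Admission)** Ports make requests, and at most $r^{3/2}+3r$ requests are ever granted. Within $O(\log d)$ time of a request, it is granted or an *alarm* has been raised. If the alarm is raised, at least $r$ requests made before it are granted within $O(\log d)$ further time.
- **(Sweep)** Ports make reports. A *sweep* occurs only when at most $r^{3/2}$ ports have not reported. It occurs within $O(\log d)$ time once at most $r$ ports have not reported.

*Proof.* Arrange the ports in a cube of side $d^{1/3}$. There are $d^{2/3}$ lines in each axis direction.

For admission, give each line a binary tournament tree. Each tree cell forwards the first request it receives and remembers its source. The request that reaches the root is the line's *winner*. For each direction, the roots feed a sorter. A line is *admitted* if its signal leaves on one of the first $r$ outputs.

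Grant a request if all three of its lines are admitted, or if it is the winner of an admitted line. The projection bound limits the number of grants to $r^{3/2}+3r$.

Raise the alarm when the first $r$ outputs of some sorter have all been signalled. At that moment $r$ parallel lines are admitted. Their winners are distinct, have already made their requests, and receive grants within $O(\log d)$ time.

Now consider any request. Its three lines leave their sorters within $O(\log d)$ time. If all are admitted, the request is granted. Otherwise some sorter has more than $r$ signalled inputs, and the alarm follows within $O(\log d)$ time.

For the sweep, an AND tree *closes* a line when all its ports have reported. Three sorters detect that at most $r$ lines remain open in each direction, and this causes the sweep. The projection bound gives the first claim. The second holds because $r$ ports meet at most $r$ lines in each direction.

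Both networks have size $O(d+d^{2/3}\log d)=O(d)$. $\square$

### 3.3 Concentrating Arrivals

We call an input signal a *token*. Each edge of $G(n,d)$ has two output wires, one for each endpoint. *Delivering* its token means signalling exactly one of them.

**Lemma 3.** There is a network of size $O(n)$, with a constant independent of $d$, that satisfies the following.

- **(Safety)** Only tokens that have arrived are delivered. At most $3d^{9/10}$ are delivered to any vertex.
- **(Progress)** For some $\sigma=O(\log d)$, all $t$, and all integers $j\ge1$,
$$Y\big(t+(2j+3)\sigma\big)\ge\min\{X(t),\,n/d\}-n\,d^{-j/10}.$$

*Proof.* Each vertex runs both networks of Lemma 2, with its edges as ports. Binary trees broadcast its alarm and its sweep to its edges. An edge $uv$ follows these rules, symmetrically in $u$ and $v$:

1. It requests admission at $v$ when it receives its token or the alarm of $u$.
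2. On its first grant or sweep, it becomes *assigned* to the sender and reports to both endpoints.
3. Once it is assigned and has its token, it delivers the token to the assigned endpoint.

An edge assigned by a sweep had not reported when that sweep occurred. So at most $2r^{3/2}+3r\le3d^{9/10}$ edges are assigned to a vertex. This proves safety.

Choose $\sigma=O(\log d)$ so that each of the following takes at most $\sigma/2$ time.

- (a) After a token on $uv$ or an alarm at $u$, either $uv$ is assigned and has reported, or $v$ has raised its alarm.
- (b) After a sweep at $v$, all its edges are assigned and have reported.
- (c) After all but at most $r$ edges of $v$ have reported, $v$ has swept.
- (d) After an alarm, the $r$ edges promised by Lemma 2 are assigned.

We distinguish two cases.

*Case 1: at least $\mu$ alarms are raised by time $t+(j+1)\sigma$.* Let $S$ consist of the first $\mu$ vertices to raise one. Each $v\in S$ has $r$ requests that precede its alarm and are granted.

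Each of these $r\mu$ requests was caused by a token or by an earlier alarm at the other endpoint. In the second case, that endpoint is also in $S$. By (1), this accounts for at most $3\sqrt d\,\mu\le r\mu/2$ requests.

A token causes at most two requests. By (d), at least $r\mu/4\ge n/d$ tokens are therefore delivered by time $t+(j+2)\sigma$.

*Case 2: fewer than $\mu$ alarms are raised by that time.* For $0\le i\le j$, define
$$S_i=\{v:\ v\text{ has raised its alarm by }t+(i+1)\sigma\text{ and has not swept by }t+(2j+2-i)\sigma\}.$$
All these sets are small.

Fix $i<j$ and $v\in S_i$, and take an edge $vw$ with $w\notin S_{i+1}$. Either $w$ has no alarm by time $t+(i+2)\sigma$, or it has swept by time $t+(2j+1-i)\sigma$. Apply (a) in the first case and (b) in the second. Since $i+2\le2j+1-i$, the edge has reported by time $t+(2j+\tfrac32-i)\sigma$.

If $v$ had at most $r$ edges into $S_{i+1}$, then (c) would contradict $v\in S_i$. So it has more than $r$, and (2) gives
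$$|S_i|\le9d^{-1/5}|S_{i+1}|\le d^{-1/10}|S_{i+1}|.$$
Hence $|S_0|\le\mu d^{-j/10}$.

Finally, take a token that arrived by time $t$ on an edge with an endpoint outside $S_0$. By (a) or (b), it is delivered by time $t+(2j+3)\sigma$. At most $d|S_0|\le nd^{-j/10}$ edges lie inside $S_0$. $\square$

**Lemma 4.** For $n\ge d_0^2$, there is a network of size $O(n)$ with $n$ inputs and $n/4$ outputs such that $Y(t)\le X(t)$ and, for every integer $j\ge1$,
$$Y(t+O(j))\ge\min\{X(t),\delta n\}-n2^{-j}.$$

*Proof.* Apply Lemma 3 with $d=d_0$. One further cell per vertex sends the $i$-th token delivered there to its $i$-th output. This needs at most $(2n/d_0)\cdot3d_0^{9/10}\le n/4$ outputs. Pad with silent wires. $\square$

### 3.4 Discussion

Lemmas 1 and 4 become exact after $O(\log n)$ time. A sorter becomes affordable at width $n/\log n$, which takes $\Theta(\log\log n)$ such stages. Waiting for each stage to become exact would thus cost $O(\log n\log\log n)$ time.

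We remove the extra factor by using the cascade only to warn that the quorum is near. One stage of large degree then counts the remaining arrivals.

## 4 Quorum Collective Algorithm

Let $n$ be the least power of two with $n\ge P$, and pad with silent inputs. We may assume that $P$ exceeds a large constant, since a central counter suffices otherwise. Let $d$ be the least power of $2^{30}$ that is at least $\log^{10}n$, and put
$$k=n/d=\Theta(n/\log^{10}n).$$

### 4.1 Early Warning

**Lemma 5.** Let $w\ge d_0^2$ be a power of two, and let $1\le q\le w$. There is a network of size $O(w)$ with $w$ inputs and $w/2$ outputs that satisfies the following.

- **(Safety)** If $Y(t)\ge w/4$, then $X(t)\ge q$.
- **(Progress)** If $X(t)\ge q+\gamma$ for an integer $0\le\gamma\le\delta w/2$, then for every integer $j\ge1$,
$$Y(t+O(j))\ge w/4+\gamma-w2^{1-j}.$$

*Proof.* Apply a near-sorter with $\varepsilon=\delta/2$. Send its first $q$ outputs to the network of Lemma 1, padded to width $w$ with wires signalled in advance. Send its other outputs to the network of Lemma 4, padded with silent wires. Output all $w/2$ resulting wires.

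For a set $I$ of inputs, evaluate the near-sorter on the indicator vector of $I$. Let $b(I)$ count the zeros among its first $q$ outputs, and let $a(I)$ count the ones among the rest. Comparators conserve ones, so
$$a(I)-b(I)=|I|-q.$$

For safety, suppose that the set $I$ signalled so far has $|I|<q$. Then $a(I)\le\delta w/2$ and $b(I)\ge a(I)+1$. The near-sorter has signalled only outputs that evaluate to one on $I$. The network of Lemma 4 has therefore signalled at most $a(I)$ outputs. Since $a(I)+1\le\delta w$, the network of Lemma 1 has at least $a(I)+1$ silent outputs. Hence $Y<w/4$.

For progress, choose a set $I$ of exactly $q+\gamma$ inputs signalled by time $t$. Then $b(I)\le\delta w/2$ and $a(I)=b(I)+\gamma\le\delta w$. After constant time, Lemma 4 applies with at least $a(I)$ signals, and Lemma 1 applies with at most $b(I)$ silent inputs. Together they give
$$Y(t+O(j))\ge\big(a(I)-w2^{-j}\big)+\big(w/4-b(I)-w2^{-j}\big).\qquad\square$$

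**Lemma 6.** Let $k<Q\le n$. There is a network of size $O(n)$ whose single output is signalled only after $Q-k$ inputs are, and within $O(\log n)$ time after $Q$ inputs are.

*Proof.* Chain $J=\lceil\log\log n\rceil$ networks of Lemma 5, with widths $n,n/2,\dots$. The first uses threshold $Q-k$. Each later one uses half its own width. Sort the remaining $w_J=n/2^J\le n/\log n$ wires, and take output $w_J/2$. The total size is $O(n)$. Safety follows by applying Lemma 5 backwards through the chain.

Suppose that $Q$ inputs are signalled, so the first stage has surplus $\gamma=k$. Take $j=1+\lceil\log(Jd)\rceil=O(\log\log n)$. For large $n$, we have $k\le\delta w_J/2$, and $n2^{1-j}$ is an integer. The progress bound then applies at every stage, and each stage loses at most $n2^{1-j}\le k/J$ of the surplus.

After $O(Jj)=O((\log\log n)^2)$ time, the final sorter has at least $w_J/2$ signalled inputs. It responds within $O(\log n)$ time. $\square$

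### 4.2 Counting Late Arrivals

**Lemma 7.** There is a network of size $O(n)$ with $n$ inputs and outputs $z_1,\dots,z_k$ such that $z_i$ is signalled only after $i$ inputs are, and within $O(\log n)$ time of that event.

*Proof.* Apply Lemma 3 with degree $d$ and $j=1+\lfloor10\log n/\log d\rfloor$. The error term is less than one. So at least $\min\{X(t),k\}$ tokens are delivered by time $t+O(\log n)$.

Each vertex has $d$ output wires, of which at most $3d^{9/10}$ are ever signalled. Apply Lemma 4 to these wires repeatedly, as long as the width $w$ satisfies $\delta w\ge3d^{9/10}$. For large $n$, such widths exceed $d_0^2$. Each stage passes on its full input count within $O(\log d)$ time. The chain at one vertex has size $O(d)$, delay $O(\log^2d)=O(\log n)$, and final width $O(d^{9/10})$.

Over all $2n/d$ vertices, $O(nd^{-1/10})=O(n/\log n)$ wires remain. Sort them with $O(n)$ comparators and take the first $k$ outputs. No stage emits more signals than it receives. $\square$

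### 4.3 The Collective

**Algorithm 1 (Quorum activation).** If $Q\le k$, feed the arrivals to the network of Lemma 7 and broadcast $z_Q$. Otherwise, proceed as follows.

1. **Warn.** Each process has an input cell. This cell records the arrival and forwards it to the network of Lemma 6.
2. **Cut.** Broadcast the warning to all input cells. A cell is *early* if it recorded its arrival before it received the warning.
3. **Count early arrivals.** On receiving the warning, each input cell signals one of two wires, "early" or "not early". Evaluate the Boolean counting circuit on these bits, with one wire per truth value. Negation swaps the two wires, so only AND and OR cells are needed. Let $y_i$ be the wire stating that at least $i$ cells are early.
4. **Count late arrivals.** A cell that is not early forwards its arrival, whenever it comes, to the network of Lemma 7.
5. **Activate.** Broadcast the signal
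$$y_Q\ \vee\ \bigvee_{i=1}^{k}\big(y_{Q-i}\wedge z_i\big).$$

The broadcasts and the final OR use binary trees.

## 5 Correctness and Cost Guarantees

**Theorem 1 (Exact quorum).** For all $1\le Q\le P$, there is a detector for $Q$ arrivals with load $O(1)$ and latency $O(\log P)$. Each process communicates with $O(1)$ fixed neighbors, uses messages of $O(1)$ bits, and keeps $O(1)$ bits of mutable state.

Conversely, every detector with load $\ell$ has latency at least $\log P/\log(\ell+1)$.

*Proof.* Algorithm 1 is a signal network of size $O(P)$. Place each input cell and each leaf of the final broadcast at its own process, and spread the other cells evenly. A message only has to name one of the $O(1)$ wires between its sender and receiver. This gives the bounds on load, neighbors, message size, and state.

For $Q\le k$, safety and latency follow from Lemma 7. Assume that $Q>k$.

Early and late arrivals are disjoint. Each term in step 5 therefore certifies at least $Q$ arrivals, which proves safety.

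Suppose that the $Q$-th arrival occurs at time $t$. By Lemma 6, steps 2 and 3 finish by time $t+O(\log n)$. Let $E$ be the number of early cells. At least $Q-k$ arrivals were recorded before the warning was issued, so $E\ge Q-k$.

If $E\ge Q$, then $y_Q$ is signalled. Otherwise $i=Q-E$ lies between $1$ and $k$, and at least $i$ of the first $Q$ arrivals are late. By Lemma 7, both $y_{Q-i}$ and $z_i$ are signalled by time $t+O(\log n)$. Activation follows within $O(\log n)$ time.

For the converse, deliver $Q-1$ arrivals and wait until no messages are in flight. This state is reached because the load is finite. By safety, no process is activated. Now deliver one more arrival, and let every message take exactly one time unit. After $s$ units, at most $(\ell+1)^s$ processes have taken a step. All $P$ must do so. $\square$

So far, slow processes have continued to handle messages. We now allow up to $f$ of them to crash between steps. Arrivals that occur before a crash still count, and liveness applies to the processes that never crash.

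**Corollary 1 (Crashes).** For $1\le Q\le P$ and $0\le f\le P-2$, the optimal load is $\Theta(f+1)$. It is attained with latency $O(\log P)$.

*Proof.* Split the processes into $f+1$ groups of nearly equal size. Each group hosts a full copy of the network, at $O(f+1)$ cells per process. Every arrival is sent to all copies, and a process is activated by the first copy that notifies it. Every copy is safe. At least one group has no crash, and its copy is live.

For the lower bound, deliver $Q-1$ arrivals and wait until no messages are in flight. Suppose that the next arrival causes at most $f$ messages in its step. Crash their recipients before delivery. Some other process survives and is never activated, which violates liveness. $\square$

**Discussion.** To use Theorem 1 in eager-SGD, a process writes its gradient to its send buffer and then signals its arrival. Activation starts the usual allreduce. The first $Q$ arrivals precede every activation, so the sum contains at least $Q$ fresh gradients. The quorum-size property assumed in [20] thus holds in every round, for any chosen $Q$. The cost is $O(1)$ control messages per process and round.

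## 6 Quorums of Gradients

Under load imbalance, a fast process may finish many gradients while a slow one finishes none. It is then natural to wait for a total of $W$ gradients [11, 28]. Each finished gradient is a trigger.

**Theorem 2 (Trigger counting).** Let $P\ge16$ and $P/2\le W\le Pm/2$. The optimal load of a detector is
$$\Theta\big(\min\{m,\log W\}\big).$$
The upper bound holds for every $W\ge P/2$.

For the bound $O(m)$, use the network of Algorithm 1 with $Pm$ inputs, one for each possible trigger. We now prove the bound $O(\log W)$ and the lower bound.

### 6.1 Reporting with Adaptive Shares

As in [10, 15], we work in rounds that each at least halve the remaining threshold. The difficulty is that one process may receive most of the triggers in every round. We therefore let a busy subtree report more coarsely in the next round.

Pad $P$ to a power of two with idle leaves. Use a binary tree of height $H=\log P$ whose leaves are the processes. For now, treat its nodes as separate machines with FIFO channels. Put
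$$K_h=\min\{(h+1)^2,H\},\qquad\eta_h=\frac1{12K_h}.$$
Then $\sum_{h<H}\eta_h\le(\pi^2/6+1)/12<1/4$.

A node $v$ at height $h$ holds a *share* $\theta_v$, initially $2^h/P$. Let $R$ be the remaining threshold, initially $W$. A round has three steps.

1. **Report.** For a leaf, let $a_v$ count its triggers in this round. For an inner node, let $a_v$ be the sum of its children's latest reports. Let $\rho_v$ be the latest report of $v$, with $\rho_v=0$ at the start of the round. A non-root node at height $h$ reports $a_v$ to its parent whenever
$$\rho_v<R\quad\text{and}\quad a_v-\rho_v>\eta_h(\rho_v+\theta_vR).$$
2. **Stop.** When the root has $a_v\ge R/2$, it broadcasts a stop message, and reporting ceases. Each leaf returns its exact count and assigns later triggers to the next round. The counts are summed up the tree. Let $c_v$ be the sum at $v$.
3. **Continue.** If the root has $c_v\ge R$, it activates everyone. Otherwise it subtracts its sum from $R$ and broadcasts the new value. Each node replaces $\theta_v$ by $\theta_v'$, the largest power of two not exceeding $(\theta_v+\phi_v)/2$. Here $\phi_v=\min\{c_v/R,1\}$ uses the old value of $R$.

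**Lemma 8.** This protocol is safe and live. A node at height $h$ handles $O(K_h\log W)$ messages.

*Proof.* Every trigger is counted at most once, which gives safety. Every completed round counts at least $R/2$ triggers, so there are at most $T=1+\lfloor\log W\rfloor$ rounds.

In a non-final round, the values $\phi_v$ at each height sum to less than one. By induction, the shares at each height always sum to at most one.

We next count messages. Each report multiplies $\rho_v+\theta_vR$ by more than $1+\eta_h$. All reports of a round, except possibly the last, have value at most $\phi_vR$. So the number of reports by $v$ in the round is at most
$$1+\frac{\ln(1+\phi_v/\theta_v)}{\ln(1+\eta_h)}\le1+\frac2{\eta_h}\ln\frac{4\theta_v'}{\theta_v}.$$
For the last round, define $\theta'_v$ by the same formula, using the triggers received so far. The logarithms telescope over the rounds. Each share starts at no less than $1/P$ and never exceeds one. The total is therefore $O(K_h(T+\log P))=O(K_h\log W)$.

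The same bound covers the reports of the children of $v$. Steps 2 and 3 add $O(T)$ messages.

For liveness, suppose that $W$ triggers have occurred, no messages are in flight, and nobody is activated. The protocol is then in step 1 of some round. Let $A_h$ be the sum of $a_v$ at height $h$. We have $A_0\ge R$ and $A_H<R/2$.

Let $h^*$ be the largest height with $A_{h^*}\ge R$. For $h^*\le h<H$, the values $\rho_v$ at height $h$ sum to $A_{h+1}<R$. So each of them is less than $R$. No node has a report to send, and hence
$$A_h-A_{h+1}\le\eta_h(A_{h+1}+R)\le2\eta_hR.$$
Summing gives $A_H\ge R/2$, a contradiction. $\square$

### 6.2 Spreading the Load

**Lemma 9.** The $P$ processes can simulate this tree with load $O(\log W)$.

*Proof.* Each leaf stays at its own process. An inner node at height $h$ gets a fixed list of $O(K_h)$ *hosts*. A host handles $\ell=\lceil\log W\rceil$ incoming tree messages. It then retires and sends the node's state to its successor.

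Lemma 8 shows that the lists are long enough. There are $O\big(\sum_h (P/2^h)K_h\big)=O(P)$ hosts, so each process runs $O(1)$ of them.

Number the messages on each tree channel. A message stays at the host that produced it until it is requested. The current host of a node keeps one request outstanding on each incoming channel, for the next message that the node has not consumed. It sends its first request to the neighbor's first host. It sends each later request to the host that supplied the previous message. The initial requests are part of the initial state.

A host answers a request once it has produced the requested message. If it retires without producing that message, it forwards the request to its successor. Retired hosts ignore answers. Every message is thus consumed exactly once and in order.

As a consumer, a host sends and receives $O(\ell)$ messages. As a producer, it gives $O(\ell)$ answers that are consumed. For each neighboring host, it also handles at most one ignored answer, one forwarded request, and one request that is never answered. The bound on forwarding holds because one host's requests only move forward along the list.

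There are $O(H)=O(\log W)$ neighboring hosts. Each host therefore has load $O(\log W)$. $\square$

### 6.3 Lower Bound

Consider a detector with finite load. Take a state with no messages in flight in which $R\ge1$ triggers are still missing. Let $s_i$ be the largest number of its remaining triggers that process $i$ can receive without sending a message. As in the total-message lower bound of [15],
$$\sum_i s_i<R. \tag{3}$$
Otherwise, we could deliver all $R$ triggers without causing a message. A process other than the last recipient could then be activated neither before the last trigger nor after it.

We use (3) in two ways. After each delivery below, we wait until no messages are in flight.

*Many processes.* Let $R_0$ be the largest power of four not exceeding $P/4$, and choose $2R_0$ candidate processes. Give $W-R_0$ triggers to the other processes. This is possible because $W\le Pm/2$.

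Suppose that $R\ge4$ triggers are missing and there are $2R$ candidates, each with a trigger left. By (3), at least $R$ candidates have $s_i=0$. Give one trigger to each of $3R/4$ such candidates, before delivering any message. Each of them sends a message. Keep $R/2$ of them as candidates. We are now in the same situation with $R/4$ in place of $R$.

Repeating this step, we find a process that sends at least
$$\min\{m,\lfloor\log_4(P/4)\rfloor\} \tag{4}$$
messages.

*Two processes.* In a separate execution, let $R_0=\min\{W,m\}\ge2W/P$. Give $W-R_0$ triggers to processes other than 1 and 2.

While $R\ge2$ triggers are missing, (3) gives some $i\in\{1,2\}$ with $s_i<R/2$. Give it $s_i+1$ triggers. It sends a message, and at least $\lfloor R/2\rfloor$ triggers remain missing. One of the two processes therefore sends at least
$$\tfrac12\lfloor\log(2W/P)\rfloor \tag{5}$$
messages.

For $W\le P^2$, bound (4) is $\Omega(\min\{m,\log W\})$. For $W>P^2$, bound (5) is $\Omega(\log W)$. Together with Lemmas 8 and 9, this proves Theorem 2. $\square$

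**Discussion.** Theorem 2 explains why constant load is special to few triggers per process. If every process may contribute $\log P$ gradients, some process must send $\Omega(\log P)$ messages. The theorem concerns load only, and we claim no latency bound for the hosted tree.

## 7 Related Work

**Partial collectives.** Solo collectives are due to Di Girolamo et al. [9], and majority collectives to Li et al. [20]. Backup workers [8], the schemes of Dutta et al. [11], and Rennala SGD [28] count contributions at a server. Our detectors can replace that count without changing which event is detected.

**Threshold detection.** Garg, Garg, and Sabharwal [15] and Cormode, Muthukrishnan, and Yi [10] study the total number of messages. Halving rounds and the argument behind (3) come from this work.

To our knowledge, the best earlier bounds on individual load in trigger counting are as follows. Emek and Korman [12] give a deterministic protocol with polylogarithmic load. Chakaravarthy et al. [6, 7] give randomized protocols in which, with high probability, each process receives $O(\log W)$ messages or exchanges $O(\log P\log W)$. Kim et al. [18] refine the randomized bound on received messages. Team formation [13] is a recent related primitive. Theorem 2 is deterministic, counts both directions, and is tight.

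**Counting and selection.** Counting networks have been used to build barriers [5]. Wattenhofer and Widmayer [29] show that a counter incremented once by each process has load $\Omega(\log P/\log\log P)$. Theorem 1 therefore separates detecting one prescribed rank from telling every process its rank. Near-sorting followed by narrowing around the threshold is familiar from selection networks [24].

**Expander routing.** Reserving a resource before the last option disappears is an idea from nonblocking networks [4, 14]. The removal of blocked vertices in Lemma 1 resembles expander decoding [26, 27] and self-routing superconcentrators [25]. Our contribution is to combine these ideas into exact detection under concurrent asynchronous arrivals, with each wire used once and with linear size and logarithmic latency overall.

## 8 Conclusions

The whole spectrum between solo and full collectives has one asymptotic cost. Any quorum can be detected exactly with a constant number of constant-size messages per process and logarithmic latency. Tolerating $f$ crashes raises the optimal load to $\Theta(f+1)$. Allowing $m$ contributions per process raises it to $\Theta(\min\{m,\log W\})$.

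Two questions remain. The first is whether simpler components can make the constants practical. The second is whether load $O(\log W)$ and latency $O(\log P)$ can be attained together for quorums of gradients.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983. See also: An $O(n\log n)$ sorting network. *STOC*, 1983.

[2] V. E. Alekseyev. Sorting algorithms with minimum memory. *Kibernetika*, 1969.

[3] D. Alistarh, J. Aspnes, K. Censor-Hillel, S. Gilbert, M. Zadimoghaddam. Optimal-time adaptive strong renaming, with applications to counting. *PODC*, 2011.

[4] S. Arora, F. T. Leighton, B. M. Maggs. On-line algorithms for path selection in a nonblocking network. *SIAM J. Comput.*, 1996.

[5] J. Aspnes, M. Herlihy, N. Shavit. Counting networks. *J. ACM*, 1994.

[6] V. T. Chakaravarthy, A. R. Choudhury, V. K. Garg, Y. Sabharwal. An efficient decentralized algorithm for the distributed trigger counting problem. *ICDCN*, 2011.

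[7] V. T. Chakaravarthy, A. R. Choudhury, Y. Sabharwal. Improved algorithms for the distributed trigger counting problem. *IPDPS*, 2011.

[8] J. Chen, X. Pan, R. Monga, S. Bengio, R. Jozefowicz. Revisiting distributed synchronous SGD. arXiv:1604.00981, 2016.

[9] S. Di Girolamo, P. Jolivet, K. D. Underwood, T. Hoefler. Exploiting offload enabled network interfaces. *HOTI*, 2015.

[10] G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. *ACM Trans. Algorithms*, 2011.

[11] S. Dutta, G. Joshi, S. Ghosh, P. Dube, P. Nagpurkar. Slow and stale gradients can win the race: Error-runtime trade-offs in distributed SGD. arXiv:1803.01113, 2018.

[12] Y. Emek, A. Korman. Efficient threshold detection in a distributed environment. *PODC*, 2010.

[13] Y. Emek, S. Kutten, I. Rafael, G. Taubenfeld. Team formation and applications. arXiv:2508.13084, 2025.

[14] P. Feldman, J. Friedman, N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.

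[15] R. Garg, V. K. Garg, Y. Sabharwal. Efficient algorithms for global snapshots in large distributed systems. *IEEE Trans. Parallel Distrib. Syst.*, 2010.

[17] H. J. Hoover, M. M. Klawe, N. Pippenger. Bounding fan-out in logical networks. *J. ACM*, 1984.

[18] S. Kim, J. Lee, Y. Park, Y. Cho. An optimal distributed trigger counting algorithm for large-scale networked systems. *Simulation*, 2013.

[20] S. Li, T. Ben-Nun, S. Di Girolamo, D. Alistarh, T. Hoefler. Taming unbalanced training workloads in deep learning with partial collective operations. *PPoPP*, 2020. arXiv:1908.04207.

[21] L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 1949.

[22] A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *FOCS*, 2015.

[23] D. E. Muller, F. P. Preparata. Bounds to complexities of networks for sorting and for switching. *J. ACM*, 1975.

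[24] N. Pippenger. Selection networks. *SIAM J. Comput.*, 1991.

[25] N. Pippenger. Self-routing superconcentrators. *J. Comput. Syst. Sci.*, 1996.

[26] M. Sipser, D. A. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[27] G. Zémor. On expander codes. *IEEE Trans. Inf. Theory*, 2001.

[28] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

[29] R. Wattenhofer, P. Widmayer. An inherent bottleneck in distributed counting. *J. Parallel Distrib. Comput.*, 1998.
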